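# Spectrum Access with Heterogeneous Channel Availabilities: Tight Bounds on Approximate Pure Equilibria under Reciprocal Physical Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the physical interference model with reciprocal gains, Chen and Huang proved that the spatial spectrum access game has a pure Nash equilibrium when all channels are equally available. They left the heterogeneous case open. In this paper, we determine how much of their guarantee survives. Let $\kappa$ be the ratio of the largest to the smallest availability. Ignoring the availabilities yields a $\kappa$-approximate pure equilibrium. We show that this is optimal when the signal-to-noise ratio (SNR) is unrestricted. For every availability vector on at least three channels and every $1\le\rho<\kappa$, three users on a line, with suitable powers, link lengths and primary interference, have no $\rho$-approximate pure equilibrium. We then consider peak SNR at most $\Lambda$, at least three channels, and a fixed number $K\ge2$ of distinct availabilities. For large $\Lambda$, the best factor that can be guaranteed is
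$$\Theta\left(\min\left\{\kappa,\ \left(\frac{\ln\Lambda}{\ln\ln\Lambda}\right)^{1-1/K}\right\}\right).$$
The lower bound uses general reciprocal gains. When there are more than $K$ channels, it also holds on a line, with link lengths as free parameters. For general reciprocal gains, both lower bounds persist with equal powers and no primary interference, and deciding existence below the factor $\kappa$ is NP-hard.

## I. Introduction

A secondary user in a cognitive radio network judges a channel by how often it is idle and by how much interference it carries. Since licensed bands have different primary traffic, the idle probabilities (availabilities) usually differ. It is therefore natural to ask whether selfish users can settle on a channel assignment when they weigh the two effects against each other.

Chen and Huang in [1] studied this question through the spatial spectrum access game. Under their physical interference model, a user's payoff is the channel availability multiplied by the Shannon rate. They found a potential function for reciprocal gains and equal availabilities [1, Theorem 11], and deferred unequal availabilities to future work.

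Several neighboring cases are understood. Southwell *et al.* in [2] proved that congestion games with symmetric edge weights have pure equilibria when the resources are identical, or when there are only two resources. Perlaza *et al.* in [3] proved existence for Shannon payoffs with a common receiver. On the negative side, Milchtaich in [4] and Tekin *et al.* in [5] gave three-resource games without pure equilibria, using freely designed player-specific payoff functions. Non-reciprocal gains can destroy equilibria even on identical channels [6, Example 2]. These examples do not address reciprocal gains combined with the Shannon formula.

When exact equilibria may fail to exist, one can ask for a profile in which no user gains more than a factor $\rho$ by deviating. For weighted congestion games, Giannakopoulos and Poças in [7] obtained such profiles from approximate potentials. Christodoulou *et al.* in [8] proved lower bounds on $\rho$ and converted them into hardness results. In those games all users of a resource see the same load, which is not the case under spatial reuse. We are not aware of earlier lower bounds on $\rho$ for the physical model of [1].

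We obtain the following results, all for reciprocal gains.

- *An exact threshold for unrestricted SNR*: For every availability vector on $M\ge3$ channels, the best guaranteed factor is exactly the availability ratio $\kappa$. The lower bound needs only three users on a line, with suitable powers and primary interference. Hence the existence theorem of [1] extends to no unequal availability vector on three or more channels.
- *A tight order for bounded SNR*: Let $\Lambda$ bound the SNR, and let $G^G=1+\Lambda$. For $M\ge3$ channels with at most $K$ distinct availabilities, where $2\le K\le M$, the best guaranteed factor has order $\min\{\kappa,G^{1-1/K}\}$. The constants depend only on $K$ and the path loss exponent. The lower bound is realized on a line when $K<M$, and with general gains when $K=M$.
- *Robustness and hardness*: With general gains, neither lower bound needs unequal powers or primary interference. With general gains, $M\ge3$ and $1\le\rho<\kappa$, it is NP-hard to distinguish games with an exact pure equilibrium from games with no $\rho$-approximate one.

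The proofs are collected in the appendix.

## II. System Model

We use the model of [1, Section VII]. There are $N$ users and $M$ channels, and channel $m$ has **availability** $\theta_m\in(0,1]$. The remaining parameters are as follows.

- *Signal*: User $n$ has power $\eta_n>0$ and link length $d_n$. It receives the signal $S_n=\eta_nd_n^{-\alpha}$, where $\alpha>0$ is the path loss exponent.
- *Noise*: On channel $m$, user $n$ receives background noise $\omega_0>0$ and primary interference $\omega_m^n\ge0$. We call the sum $\nu_m^n=\omega_0+\omega_m^n$ its noise.
- *Gains*: User $i$ causes interference $\eta_ih_{in}$ at user $n$ when they share a channel. The gains are **reciprocal**, i.e., $h_{in}=h_{ni}\ge0$.

In [1], $h_{in}=d_{in}^{-\alpha}$ for the distance $d_{in}$ between the two users, and the existence proof uses only the symmetry of these gains. We say that a game is **on a line** if its gains arise in this way from points of the real line. We speak of **general gains** when only reciprocity is required. In both cases the link length $d_n$ is a separate parameter.

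Under a channel selection profile $\boldsymbol a$, let
$$I_n^m(\boldsymbol a)=\nu_m^n+\sum_{i\ne n:\,a_i=m}\eta_ih_{in}.$$
Up to a constant factor, the throughput of user $n$ is
$$U_n(\boldsymbol a)=\theta_{a_n}\ln\left(1+\frac{S_n}{I_n^{a_n}(\boldsymbol a)}\right).$$

**Definition 1 (Approximate Pure Nash Equilibrium).** Let $\rho\ge1$. A unilateral change of channel is a *$\rho$-improvement* if it multiplies the mover's throughput by more than $\rho$. A profile that admits no $\rho$-improvement is a *$\rho$-equilibrium*.

A $1$-equilibrium is a pure Nash equilibrium. The **availability ratio** of a game is $\max_m\theta_m/\min_m\theta_m$, and its **peak SNR** is $\max_nS_n/\omega_0$. We write $\mathcal G(M,K,\kappa,\Lambda)$ for the class of games with $M$ channels, at most $K$ distinct availabilities, availability ratio at most $\kappa$, and peak SNR at most $\Lambda$. We define $\ell$ and $G>1$ by
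$$G\ln G=\ell=\ln(1+\Lambda).$$
Thus $G\sim\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$.

## III. Existence of Approximate Nash Equilibria

We first establish the guarantees that our examples will match. The idea is to replace the throughput by a cost that is affine in the interference. Let
$$y_n^m(\boldsymbol a)=\frac{I_n^m(\boldsymbol a)}{\theta_mS_n}.$$
Given a price $b(\theta)$ for each availability value, we call $y_n^m+b(\theta_m)$ the **priced cost** of channel $m$ to user $n$.

**Lemma 1.** *For any prices, a unilateral move by user $n$ changes*
$$\Phi(\boldsymbol a)=\sum_{i<j:\,a_i=a_j}\frac{\eta_i\eta_jh_{ij}}{\theta_{a_i}}+\sum_i\eta_i\left(\frac{\nu^i_{a_i}}{\theta_{a_i}}+S_i\,b(\theta_{a_i})\right)$$
*by $\eta_nS_n$ times the change in its priced cost.*

Indeed, the terms of $\Phi$ that involve user $n$ sum to $\eta_nS_n\,(y_n^{a_n}+b(\theta_{a_n}))$. This is the potential of [1] with channel weights and prices added, and it is an instance of Ui's potential for symmetric pairwise interactions [9]. The main task is to choose the prices.

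**Lemma 2.** *Consider a game in $\mathcal G(M,K,\kappa,\Lambda)$, and let $\rho=G$ or $\rho=KG^{1-1/K}$. There are prices, depending only on $\rho$, $\Lambda$ and the availabilities, under which every $\rho$-improvement strictly lowers the mover's priced cost.*

For the second value of $\rho$, we prove an inequality around cycles of channels. We then obtain the prices by the cyclic monotonicity argument of Rochet [10].

A $\kappa$-improvement must lower the mover's total interference, so it lowers $\Phi$ evaluated with unit availabilities and zero prices. Since there are finitely many profiles, we obtain

**Theorem 1.** *Every game in $\mathcal G(M,K,\kappa,\Lambda)$ has a $\rho$-equilibrium with*
$$\rho=\min\{\kappa,\ G,\ KG^{1-1/K}\},$$
*and every sequence of $\rho$-improvements is finite.*

The case $K=1$ recovers the existence result of [1].

## IV. Non-Existence of Approximate Nash Equilibria

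### A. Games with Unrestricted SNR

The factor $\kappa$ in Theorem 1 comes from disregarding the availabilities altogether. We show that it cannot be improved.

**Theorem 2.** *Let $M\ge3$ and $\alpha>0$. For every availability vector with ratio $\kappa$ and every $1\le\rho<\kappa$, there is a three-user game on a line with no $\rho$-equilibrium. Its links can be made arbitrarily short relative to the distances between the users.*

In the example, a user $X$ prefers the least available channel as long as it is alone there. A detector $D$ senses whether $X$ has left the most available channel. If so, $D$ pushes a weak follower $F$ onto $X$'s new channel, and $X$ wants to return.

Neither the number of users nor the number of channels can be reduced. Multiplying the interference at user $n$ by $\eta_n$ gives a congestion game with symmetric edge weights $\eta_i\eta_nh_{in}$ and strictly decreasing continuous payoffs. Such a game has a pure equilibrium if its graph is a tree or if it has two resources [2, Theorems 1 and 3].

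### B. Games with Bounded SNR

Under an SNR bound, we lead $X$ around $K$ channels by means of helper users. Each helper acts as a logic gate, because its interference terms lie on widely separated scales. Gates of this kind appear in the work of Skopalik and Vöcking on congestion games [11].

**Definition 2 (Graded User).** Let $t>4$. User $n$ is *$t$-graded* if

- each noise $\nu_m^n$ is an integer power of $t$ and is at least $S_n$, and
- each nonzero term $\eta_ih_{in}$ is within a factor $2$ of an integer power of $t$.

The exponents are called *levels*. Under a given profile, the level of a channel for $n$ is the largest level among its noise and the other users on that channel.

**Lemma 3.** *Suppose that the availability ratio is at most $\kappa$ and that $t>8N\kappa\rho$. Then any move of a $t$-graded user to a channel of lower level is a $\rho$-improvement.*

**Definition 3 (Trap).** A *$K$-trap of depth $B\ge3$* is a family of networks, defined for all large $t$, each consisting of a user $X$ and $3K-3$ helpers, such that:

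- **(P1)** Every helper is $t$-graded and has signal $t^{-B}$.
- **(P2)** The interference from each helper to $X$ is either zero or lies in $[t^{-B}/2,\,2t^{-3}]$. In the second case the helper is called *audible*.
- **(P3)** Suppose that $X$ uses a channel $x\le K$ and every helper uses a channel of minimum level. If $x\ge2$, then some audible helper uses channel $x$. If $x<K$, then no audible helper uses channel $x+1$.

A trap thus disturbs the channel that $X$ occupies and keeps the next one clear. The availabilities, and the signal and noise of $X$, are chosen later.

**Lemma 4.** *Let $M\ge3$ and $2\le K\le M$.*

1. *There is a $K$-trap of depth $6K$ with unit powers and general gains.*
2. *If $K<M$, there is a $K$-trap of depth $24K(K+1)$ on a line.*

*The required size of $t$ depends only on $K$ and $\alpha$.*

We can now state the matching lower bound.

**Theorem 3.** *Let $M\ge3$ and $2\le K\le M$. There is a constant $\gamma=\gamma(K,\alpha)>0$ such that, whenever*
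$$1\le\rho<\gamma\min\{\kappa,\ G^{1-1/K}\},$$
*some game in $\mathcal G(M,K,\kappa,\Lambda)$ with $3K-2$ users has no $\rho$-equilibrium. The game can have unit powers and general gains. If $K<M$, it can instead be on a line, with unequal powers.*

The exponent has a simple explanation. A clear channel gives $X$ the rate $\ell$, whereas a disturbed channel gives it a rate of order $\ln t$. The helpers work with $t$ polynomial in $\ell$, so a disturbance costs $X$ a factor of at least order $G$. One tour of the channels contains $K-1$ disturbances and $K$ moves. Geometrically spaced availabilities divide the total factor $G^{K-1}$ equally among the moves.

Let $\rho^*$ be the infimum of all $\rho\ge1$ such that every game in $\mathcal G(M,K,\kappa,\Lambda)$ has a $\rho$-equilibrium. Theorems 1 and 3 give

**Corollary 1.** *For $M\ge3$ and $2\le K\le M$,*
$$\gamma\min\{\kappa,G^{1-1/K}\}\ \le\ \rho^*\ \le\ K\min\{\kappa,G^{1-1/K}\}.$$
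*If $K<M$, the same bounds hold for the subclass of games on a line.*

For example, with two availability values, at least three channels and no restriction on $\kappa$, the factor is $\Theta\big(\sqrt{\ln\Lambda/\ln\ln\Lambda}\big)$. We have not optimized $\gamma$, so Theorem 3 describes the order of growth and gives no useful estimate at practical SNR values.

## V. Extensions for General Gains

The examples above use primary interference to give users different channel preferences. With general gains, additional secondary users can play this role.

**Theorem 4.** *Suppose that an $N$-user game has no $\rho$-equilibrium. Then there is a game with the same availabilities, $M+M!\,N$ users, general gains, unit powers and no primary interference that has no $\rho$-equilibrium. If the original game has unit powers, the peak SNR is preserved.*

Hence the thresholds of Theorem 2 and Corollary 1 are unchanged when the channels differ only in availability.

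Following the approach of [8], we can also switch the three-user example on and off with a Boolean formula.

**Theorem 5.** *Fix $M\ge3$, an availability vector with ratio $\kappa$, and $1\le\rho<\kappa$. For games with general gains and primary interference, it is NP-hard to distinguish those with a pure Nash equilibrium from those with no $\rho$-equilibrium.*

## VI. Conclusion

In this paper, we studied the spatial spectrum access game with reciprocal physical interference and heterogeneous availabilities. On three or more channels, any heterogeneity can destroy pure equilibria, and the optimal approximation factor for unrestricted SNR equals the availability ratio. Under an SNR bound and with a fixed number of distinct availabilities, we determined this factor up to constants.

Two geometric questions remain open. When all $M$ availabilities may differ, our results place the exponent of $G$ for games on a line between $1-1/(M-1)$ and $1-1/M$. Moreover, the helpers in Lemma 4(2) have long links, and we do not know whether Theorem 3 holds when every link must be short, as in Theorem 2.

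## Appendix

### A. Proof of Lemma 2

For $y\ge1/(\theta\Lambda)$, define
$$f_\theta(y)=\frac1{\theta\ln(1+z)},\qquad z=\frac1{\theta y}\in(0,\Lambda].$$
Every value $y_n^m$ lies in the domain of $f_{\theta_m}$, and $f_{\theta_m}(y_n^m)$ is the reciprocal of user $n$'s throughput on channel $m$. All arguments of $f_\theta$ below are taken in its domain. We use four facts.

- **(F1)** $f_\theta(y)\ge\max\{y,1/(\theta\ell)\}$, since $\ln(1+z)\le\min\{z,\ell\}$.
- **(F2)** $f_\theta'(y)=z^2/\big((1+z)\ln^2(1+z)\big)\ge1$, since $\ln(1+z)\le z/\sqrt{1+z}$.
- **(F3)** $f_\theta(\lambda y)\le\lambda f_\theta(y)$ for $\lambda\ge1$, by concavity of $\ln(1+z)$.
- **(F4)** $f_\theta(y)\ln(f_\theta(y)/y)\le1/\theta$, since $f_\theta(y)/y=z/\ln(1+z)\le1+z$.

We need prices such that
$$f_\theta(y)>\rho f_{\theta'}(y')\quad\Longrightarrow\quad y+b(\theta)>y'+b(\theta').\tag{1}$$

*Case 1: $\rho=G$.* Set $b(\theta)=1/(\theta\ell)-1/(\theta\Lambda)\ge0$. Then $y+b(\theta)$ equals $f_\theta(y)$ at the left end of the domain. By (F2),
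$$\max\{y,1/(\theta\ell)\}\le y+b(\theta)\le f_\theta(y).$$
If $f_\theta(y)>Gy$, then (F4) gives $f_\theta(y)<1/(\theta\ln G)=G/(\theta\ell)$. Hence in all cases
$$y+b(\theta)\le f_\theta(y)\le G\,(y+b(\theta)),$$
which implies (1).

*Case 2: $\rho=KG^{1-1/K}$.* Put $g=G^{1/K}>1$, so that $\rho=Kg^{K-1}$ and $\ell=\rho g\ln g$. Take availabilities $\vartheta_0,\dots,\vartheta_{k-1}$ with $k\le K$, write $f_i=f_{\vartheta_i}$, and read the indices modulo $k$. We claim that
$$f_i(y_i)>\rho f_{i+1}(y'_{i+1})\ \text{ for all }i\quad\Longrightarrow\quad\sum_iy_i'<\sum_iy_i.\tag{2}$$

Suppose that the hypothesis holds and the conclusion fails. Rotate the indices so that $y_0'$ is the largest $y_i'$, and let $w=kf_0(y_0')$. By (F1), $y_i\le ky_0'\le w$ for every $i$. By (F2) and (F3),
$$f_0(y_0)\le f_0(ky_0')\le w.\tag{3}$$
We show by downward induction that $f_i(y_i)>g^iw$ for $i=k-1,\dots,0$. First,
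$$f_{k-1}(y_{k-1})>\rho w/k\ge g^{k-1}w.$$
If the bound holds for some $i\ge1$, then $f_i(y_i)/y_i>g$. Using (F1) and then (F4), we get
$$f_{i-1}(y_{i-1})>\rho f_i(y_i')\ge\frac{\rho}{\vartheta_i\ell}\ge\frac{\rho\ln g}{\ell}f_i(y_i)=\frac{f_i(y_i)}g>g^{i-1}w.$$
The case $i=0$ contradicts (3), which proves (2).

Now form the complete directed graph on the distinct availabilities, with arc weights
$$\Delta(\theta,\theta')=\sup\{y'-y:\ f_\theta(y)>\rho f_{\theta'}(y')\}.$$
Each set is nonempty because $f_\theta$ is unbounded. The pairs $(y,y')$ on different arcs can be chosen independently. Thus (2), applied to cycles of length two, shows that all weights are finite. Applied to arbitrary simple cycles, it shows that no cycle has positive weight.

Let $b(\theta)$ be the largest weight of a path starting at $\theta$, including the empty path. Since no cycle is positive,
$$b(\theta)\ge\Delta(\theta,\theta')+b(\theta').$$
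Suppose that $f_\theta(y)>\rho f_{\theta'}(y')$ with $\theta\ne\theta'$. The inequality survives a small increase of $y'$, so $y'-y<\Delta(\theta,\theta')$, and (1) follows. For $\theta=\theta'$, (1) follows from monotonicity. ∎

### B. Proof of Theorem 2

Relabel the channels so that $\theta_1$ is the largest availability and $\theta_2$ is the smallest. Choose integers $q>\kappa^2$ and $T\ge q^2$ with
$$\frac{\kappa T}{T+q^4-1}>\rho.\tag{4}$$
For any two channels $m,m'$, we have
$$q\,\theta_m/\theta_{m'}\ge q/\kappa>\rho.\tag{5}$$

Let $t\to\infty$. Place $X$, $D$ and $F$ at $0$, $1$ and $1+t^{-(q^2-1)/\alpha}$, respectively. Then $h_{XD}=1$, $h_{DF}=t^{q^2-1}$ and $h_{XF}\to1$. Choose the powers and link lengths so that
$$\eta_X=\eta_D=1,\quad\eta_F=t^{1-q^4},\quad S_X=t^T,\quad S_D=S_F=t^{q^2}.$$
In the table below, an entry $e$ means that the signal of the row user, divided by the indicated term, is $(1+o(1))t^e$. The interference columns follow from the choices above. The noise columns define the noise exactly.

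| User | From $X$ | From $D$ | From $F$ | Noise on 1 | Noise on 2 | Noise on 3 |
|---|---|---|---|---|---|---|
| $X$ | – | $T$ | $T+q^4-1$ | $T$ | $qT$ | $0$ |
| $D$ | $q^2$ | – | $q^4$ | $q^4$ | $0$ | $q^3$ |
| $F$ | $q^2$ | $1$ | – | $q^2$ | $q$ | $0$ |

Any further channel has entry $0$ for all users, and $\omega_0$ is the smallest noise value.

For a user on channel $m$, the quantity $U_n/\ln t$ converges to $\theta_m$ times the smallest entry among the terms present. There are finitely many profiles, so it suffices to show that each admits a $\rho$-improvement under these limiting payoffs. Suppose that some profile does not.

A channel with noise entry $0$ has limiting payoff zero, and every other channel has a positive one. Therefore $a_X,a_F\in\{1,2\}$ and $a_D\in\{1,3\}$.

*Case 1: $a_X=1$.* User $D$ gets $\theta_1q^2$ on channel 1 and $\theta_3q^3$ on channel 3, so $a_D=3$ by (5). User $F$ then gets $\theta_1q^2$ on channel 1 and $\theta_2q$ on channel 2, so $a_F=1$. Now $X$ gets $\theta_1T$ and would get $\theta_2qT$ on channel 2. This is a $\rho$-improvement by (5).

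*Case 2: $a_X=2$.* User $D$ gets $\theta_1q^4$ on channel 1 and $\theta_3q^3$ on channel 3, so $a_D=1$. User $F$ then gets $\theta_1$ on channel 1 and $\theta_2q$ on channel 2, so $a_F=2$. Now $X$ gets at most $\theta_2(T+q^4-1)$ and would get $\theta_1T$ on channel 1. This is a $\rho$-improvement by (4).

Both cases are contradictory. Finally, every direct gain $S_n/\eta_n$ is at least $t^{q^2}$, and every cross gain is at most $t^{q^2-1}$. Each link length is therefore at most $t^{-1/\alpha}$ times the smallest distance between users. ∎

### C. Proof of Lemma 3

On a channel of level $e$, we have $t^e/2\le I_n^m\le2Nt^e$. Moving to a lower level therefore multiplies $z=S_n/I_n^m$ by at least $t/(4N)$. Since $z\le1$ on every channel, $z/2\le\ln(1+z)\le z$. The throughput is thus multiplied by at least $t/(8N\kappa)>\rho$. ∎

### D. Proof of Lemma 4

In both parts, the helpers are detectors $D_1,\dots,D_{K-1}$, controllers $C_2,\dots,C_K$ and followers $F_2,\dots,F_K$. When checking (P3), we assume that $X$ uses $x\le K$ and that every helper uses a channel of minimum level.

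*Part 1: general gains.* All powers are $1$, and every helper has signal $t^{-6K}$. Each helper has a rank, an ordered list of channels and a set of inputs. Channel number $M+1$ is read as $1$.

| Helper | Rank | List | Inputs |
|---|---|---|---|
| $D_1$ | $1$ | $(1,3)$ | $X$ |
| $C_j$ | $2j-2$ | $(j-1,\,j+1)$ | $D_{j-1}$ |
| $D_j$, $j\ge2$ | $2j-1$ | $(j+1,\,j,\,1)$ | $X$, $C_j$ |
| $F_j$ | $2j-1$ | $(j+1,\,j)$ | $C_j$ |

The gain between a helper of rank $r$ and each of its inputs is $t^{-3r}$. The gain between $X$ and each follower is $t^{-6K}$. All other gains are zero. A helper of rank $r$ has noise $t^{-3r-4+i}$ on its $i$th listed channel and noise $1$ on unlisted channels. Properties (P1) and (P2) hold with $B=6K$, and exactly the detectors and followers are audible.

At a helper of rank $r$, every interferer that is not an input has level at most $-3r-3$. Hence the $i$th listed channel has level $-3r$ if an input uses it, and level $-3r-4+i<-3r$ otherwise. The helper therefore takes the first listed channel that is free of its inputs, whenever there is one.

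In particular, $D_1$ uses channel 3 if $x=1$ and channel 1 otherwise. Assume inductively that $D_{j-1}$ uses channel $j-1$ exactly when $x\ge j$. The helpers with index $j$ then choose as follows.

| | $C_j$ | $F_j$ | $D_j$ (if $j<K$) |
|---|---|---|---|
| $x<j$ | $j-1$ | $j+1$ | $j+1$ |
| $x=j$ | $j+1$ | $j$ | $1$ |
| $x>j$ | $j+1$ | $j$ | $j$ |

The last column continues the induction.

If $x\ge2$, then $F_x$ uses channel $x$. Now let $x<K$. An audible helper with index $2\le j\le x$ uses a channel numbered at most $x$. One with index $j>x$ uses channel 1 or a channel numbered at least $x+2$. Detector $D_1$ also avoids $x+1$. This proves (P3).

*Part 2: a line.* Let $s=K+1$ be a spare channel, and set
$$Q=12K,\quad Z=2KQ,\quad B=Z+2Q,\quad\varepsilon=t^{-1/\alpha},\quad A_i=6i-Q.$$
Write $v_2,v_3,\dots,v_{2K-2}$ for the chain $C_2,D_2,C_3,\dots,C_K$, so that $C_j=v_{2j-2}$ and $D_j=v_{2j-1}$. Along this chain, $12-Q\le A_i<0$. The network is as follows.

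| User | Position | $\log_t$ of power | Noise levels on listed channels |
|---|---|---|---|
| $X$ | $1$ | $0$ | |
| $D_1$ | $\varepsilon^{2Q}+\varepsilon^{3Q-14}$ | $16-3Q$ | $-2$ on $1$; $-1$ on $3$ |
| $v_2=C_2$ | $\varepsilon^{2Q}$ | $A_2-2Q$ | $0$ on $1$; $1$ on $s$ |
| $v_i=D_j$, $j\ge2$ | $\varepsilon^{iQ}$ | $A_i-iQ$ | $A_{i-1}-2$ on $s$; $A_{i-1}-1$ on $j$ |
| $v_i=C_j$, $j\ge3$ | $\varepsilon^{iQ}$ | $A_i-iQ$ | $A_{i-1}-2$ on $s$; $A_{i-1}-1$ on $1$ |
| $F_j$ | $\varepsilon^{(2j-2)Q}+\varepsilon^Z$ | $-B$ | $2$ on $s$; $3$ on $j$ |

Unlisted channels have noise level $Z$. The link lengths are chosen so that every helper has signal $t^{-B}$.

Since $2Q<3Q-14<Z$ and $iQ<Z$ along the chain, every distance is $(1+o(1))\varepsilon^u$ for an integer $0\le u\le Z$. The corresponding gain is $(1+o(1))t^u$, so (P1) holds for large $t$. Every helper has power between $t^{-B}$ and $t^{-3}$, and its distance from $X$ tends to $1$. So (P2) holds, and all helpers are audible.

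Adding the exponents of power and gain gives the following levels.

- $X$ has level $0$ at every helper.
- $v_i$ has level $A_i$ at $v_k$ for $k>i$, and level below $-Q$ for $k<i$.
- $D_1$ has level $2$ at $C_2$, and level $16-Q=A_3-2$ at $v_k$ for $k\ge3$.
- At $D_1$, user $C_2$ has level $-2$, and the rest of the chain has level below $-Q$.
- A follower has level at most $-2Q$ at every other helper.
- At $F_j$, user $C_j=v_i$ has level $Z+A_i-iQ\in[4,Z)$, and every other user has level at most $2$.

All these levels are below $Z$, so helpers use only listed channels.

For $i\ge3$, every user other than $X$ and $v_{i-1}$ has level at most $A_{i-1}-2$ at $v_i$, except for $D_1$ at $v_3=D_2$. This exception has no effect: if $D_2$ exists, then $s\ge4$, so the lists of $D_1$ and $D_2$ are disjoint.

Comparing the two listed channels of each helper now gives five rules.

1. $D_1$ uses channel 1 if and only if $x\ne1$.
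2. $C_2$ uses $s$ if and only if $D_1$ uses channel 1.
3. For $j\ge2$, $D_j$ uses $j$ if and only if $C_j$ uses $s$ and $x\ne j$.
4. For $j\ge2$ and $x\ne1$, $C_{j+1}$ uses $s$ if and only if $D_j$ uses $j$.
5. $F_j$ uses $j$ if and only if $C_j$ uses $s$.

Suppose that $x=1$. Then $C_2$ does not use $s$, so neither $F_2$ nor $D_2$ (if present) uses channel 2. No other helper lists that channel.

Suppose that $x\ge2$. By rules 1–4, the controllers $C_2,\dots,C_x$ use $s$, so $F_x$ uses channel $x$. If $x<K$, then $D_x$ uses $s$ and $C_{x+1}$ uses channel 1. Hence neither $F_{x+1}$ nor $D_{x+1}$ (if present) uses $x+1$. The only other helper that may list $x+1$ is $D_1$, which uses channel 1. This proves (P3). ∎

### E. Proof of Theorem 3

Take either trap from Lemma 4, and let $B$ be its depth. Put $N=3K-2$, $\beta=B+1$, and
$$R=\min\{\kappa,(G/3)^{1-1/K}\},\qquad g=R^{1/(K-1)},\qquad t=R^3.$$
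Choose $R_0=R_0(K,\alpha)\ge8N$ so that both traps of Lemma 4 satisfy $\beta\le R_0$ and are defined for $t\ge R_0^3$. Set $\gamma=1/(3R_0)$. The hypothesis gives $1\le\rho<R/R_0$, and hence
$$R>R_0,\qquad\rho<R/\beta.$$
Since $gR=R^{K/(K-1)}\le G/3$, we have
$$\ell=G\ln G\ge3gR\ln R=gR\ln t.\tag{6}$$
In particular, $1+\Lambda\ge t^{B+1}$, so $\Lambda\ge t^B$.

We complete the game as follows. Let $\theta_j=g^{1-j}$ for $j\le K$, and $\theta_j=1$ for $j>K$. There are $K$ distinct values, and their ratio is $R\le\kappa$. Let $\omega_0=1/\Lambda$ and $S_X=1$. Give $X$ the noise $t^{-2}$ on channel 1, the noise $\omega_0$ on channels $2,\dots,K$, and the noise $t$ on all other channels. Since $\Lambda\ge t^B$, every noise value in the network is at least $\omega_0$. The peak SNR is $\Lambda$, so the game belongs to $\mathcal G(M,K,\kappa,\Lambda)$.

Suppose that there is a $\rho$-equilibrium, and let $x$ be the channel of $X$. As $t>8NR\rho$, Lemma 3 shows that every helper uses a channel of minimum level.

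By (P2), $t^{-2}\le I_X^1\le t^{-2}+2Nt^{-3}\le t^{-1}$. Channel 1 therefore offers $X$ a throughput strictly between $\ln t$ and $\beta\ln t$. A channel numbered above $K$ offers at most $1/t$, so $x\le K$.

If $x\ge2$, then (P3) and (P2) give $U_X\le\theta_x\ln(1+2t^B)$. Thus for every $x\le K$,
$$U_X<\theta_x\beta\ln t.$$

If $x<K$, then channel $x+1$ carries no audible helper by (P3). By (6), it offers
$$\theta_{x+1}\ell\ge\theta_xR\ln t.$$
If $x=K$, then channel 1 offers more than $\ln t=\theta_KR\ln t$. In both cases $X$ can improve by a factor greater than $R/\beta>\rho$, a contradiction. ∎

### F. Proof of Theorem 4

We first reduce to unit powers. Set every power to $1$, and replace $h_{in}$, $S_n$ and $\nu_m^n$ by $\eta_i\eta_nh_{in}$, $\eta_nS_n$ and $\eta_n\nu_m^n$, respectively. Take the smallest new noise value as $\omega_0$. This preserves reciprocity and all payoffs. We skip this step if the powers are already $1$.

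For each permutation $\pi$ of the channels, take a copy of the users, with zero gains between different copies. Remove all primary interference. Add $M$ anchor users with unit power, signal $S=\min_nS_n$ and pairwise gain $H$. The gain between anchor $k$ and user $n$ of copy $\pi$ is $\omega^n_{\pi(k)}$. These changes preserve the peak SNR.

Let $J$ bound the noise plus the total interference that an anchor can receive from non-anchors. This bound does not depend on $H$. If two anchors share a channel, then some channel has no anchor. Either of the two currently gets at most $S/H$, and would get at least $\min_m\theta_m\cdot\ln(1+S/J)$ by moving there. For large $H$, this is a $\rho$-improvement.

In a $\rho$-equilibrium, each anchor $k$ therefore uses channel $\pi(k)$ for some permutation $\pi$. The users of copy $\pi$ then face exactly the original game, which has no $\rho$-equilibrium. ∎

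### G. Proof of Theorem 5

Take the game of Appendix B for a fixed large integer $t$, and replace $h_{XF}$ by $1$. This leaves its table unchanged. Rescale it to unit powers as in Appendix F. Its signals, gains and noise values are then fixed rational numbers.

Given a CNF formula, add one user for each literal (two per variable), one user for each clause, and an output user $O$. The new users have unit power and signal $\omega_0$. Let $\tau>8N\kappa\rho$ be an integer, where $N$ is the total number of users. We also require that $\tau\ge\omega_0$, and that $D$ prefers channel 3 whenever it receives additional interference $\tau$ on channel 1. These conditions allow $\tau=O(N)$.

The new gains are

- $\tau^6$ between complementary literals,
- $\tau^5$ between a clause and each of its literals,
- $\tau^3$ between $O$ and each clause, and
- $\tau$ between $O$ and $D$.

All other new gains are zero. A literal has noise $\tau^5$ on channels 1 and 2. A clause has noise $\tau^3$ on channel 1 and $\tau^4$ on channel 3. User $O$ has noise $\tau$ on channel 1 and $\tau^2$ on channel 2. All remaining noise values of the new users are $\tau^7$. The construction takes polynomial time, and the new users are $\tau$-graded.

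All new users are on channels of minimum level exactly when the following conditions hold.

1. Each pair of complementary literals occupies channels 1 and 2. We call the literal on channel 1 true.
2. Each clause uses channel 3 if it contains a true literal, and channel 1 otherwise.
3. User $O$ uses channel 1 if every clause is satisfied, and channel 2 otherwise.

Under these conditions, each new user has a unique channel of minimum level. By Lemma 3, the conditions hold in every $\rho$-equilibrium, and they make every new user's choice a best response.

If the formula is unsatisfiable, then $O$ uses channel 2 in any $\rho$-equilibrium. This only worsens a channel on which $D$ already has limiting payoff zero. The argument of Appendix B still applies, so no $\rho$-equilibrium exists.

If the formula is satisfiable, place the new users according to a satisfying assignment, and set $(a_X,a_D,a_F)=(2,3,1)$. Since $O$ uses channel 1, channel 3 is a best response for $D$. By the table in Appendix B and (5), users $X$ and $F$ also play best responses. This profile is a pure Nash equilibrium. ∎
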